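# On posterior simulation for species sampling mixtures with simple weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** A proper species sampling prior has full support exactly when its largest weight can be arbitrarily small. We show that, for equal, geometric and similar prescribed weights, a small largest weight also makes posterior simulation tractable. The base measure is uniform on a box of fixed dimension, and the kernel is analytic with an integrable envelope. The $n$ observations come from a mixture whose mixing density is bounded away from zero and infinity. Unless the kernel has finite rank, we also require a logarithmic identifiability condition, which holds for normal and Poisson kernels with smooth mixing densities. Let the largest weight be a sufficiently high power of $1/\log n$. Then, with probability tending to one, the posterior contracts at the parametric rate up to logarithms. Moreover, an annealed Gibbs or Metropolis sampler that starts from the prior and moves one atom at a time comes within $1/n$ of the posterior in total variation after $n(\log n)^{O(1)}$ updates.

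**MSC subject classifications:** Primary 62F15, 65C05; secondary 62G20, 60J22.

**Keywords and phrases:** Bayesian nonparametrics, Gibbs sampler, mixture models, species sampling priors, weak Poincaré inequality.

**Contents**

1. Introduction
2. General results
3. Illustrations
4. Discussion and conclusions

Appendix A: Proof of Proposition 5

Appendix B: Proof of Theorem 2

## 1. Introduction

A nonparametric prior is useful when its posterior is accurate and can be computed. Bissiri and Ongaro [6] proved that a proper species sampling prior has full weak support if and only if its largest weight is arbitrarily small with positive probability. Equal weights with an unbounded number of atoms qualify, and so do the geometric weights of Fuentes-García, Mena and Walker [10]. They suggested that such simple weights may lose little in inference while saving computation, and they proposed the equal weights mixture for further study.

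This paper proves statistical and computational guarantees for these mixtures, with the weights chosen according to the sample size. Take, for instance, $K$ equally weighted normal or Poisson components with parameters in a box, and a true mixing density that is smooth and positive on that box. If $K$ is a large enough power of $\log n$, the posterior has a nearly parametric rate, as Dirichlet mixtures of normals do [11]. It can also be simulated, by annealing from the prior, in a nearly linear number of single-atom updates. The guarantee covers the joint law of all the labelled atoms.

Rigorous results on samplers for mixtures mostly concern parametric models. Tosh and Dasgupta [19] give exponential lower bounds for a Gibbs sampler. Mou et al. [15] obtain polynomial mixing for a power posterior in a symmetric two-component model. Wang, Chen and Chewi [20] treat finite Gaussian mixtures given a warm start near the true parameter, and [23] uses an estimator to localize the posterior. Ascolani, Manildo and Zanella [3] derive scaling limits for allocation samplers.

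The closest general results concern mean-field particle systems. With equal weights, the posterior is a Gibbs measure with convex energy at inverse temperature $n/K$. Chewi, Nitanda and Zhang [8] and Wang [21] prove log-Sobolev inequalities for such measures, with constants exponential in a power of the inverse temperature. Spectral criteria for Glauber dynamics [1, 12] need an eigenvalue bound on a pairwise interaction. In our setting the inverse temperature is almost $n$, and displacing one atom by a fixed distance typically costs about $n/K^2$ in log-likelihood. The posterior is therefore concentrated near a curved set of high codimension. We know of no earlier polynomial bound for single-atom samplers in this regime.

The proof shows that this set is well connected. A small collective displacement carries a configuration of independent atoms to one with prescribed moments. If these moments are drawn from a suitable log-concave law, the displaced configuration has nearly the posterior law. The posterior then inherits a Poincaré inequality, up to a negligible additive term.

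Several ingredients are borrowed. The factorization in Proposition 1 is the mean-field factorization used in [8]. Integrating over auxiliary transformations is the idea of parameter expansion [14], and transformations of the atoms of a species sampling process appear in [9]. Normal approximation was applied to equal weights quadrature by Peled [16]. Weak Poincaré inequalities come from [17], see also [2], and were combined with annealing in [13]. Lemma 8 is a likelihood bound of the type in [22], and the last step of Lemma 9 is in the spirit of [5].

Section 2 states the general results and Section 3 applies them to particular kernels and weights. Section 4 discusses their scope. The two longer proofs are in the Appendix.

## 2. General results

Let $\mathbb X=[0,1]^d$ and let $\alpha$ be Lebesgue measure on $\mathbb X$. Consider the species sampling process
$$P=\sum_{j=1}^K p_j\delta_{Z_j},$$
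where the $Z_j$ are i.i.d. from $\alpha$ and the $p_j$ are given positive numbers with sum one. Put $p^*=\max_jp_j$ and $a_j=p_j/p^*$.

Let $h(\cdot,z)$, $z\in\mathbb X$, be positive probability densities, and write $f_G=\int h(\cdot,z)G(dz)$. For $z\in\mathbb X^K$ and observations $X_1,\dots,X_n$, set
$$f_z=\sum_jp_jh(\cdot,z_j),\qquad \ell(z)=\sum_{i=1}^n\log f_z(X_i),\qquad \Pi_t(dz)\propto e^{t\ell(z)}dz\quad(0\le t\le1).$$
Thus $\Pi_0$ is the prior of the atoms and $\Pi_1$ is their posterior. The Hellinger distance is given by $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

We use the following conditions.

**(A1)** The $X_i$ are i.i.d. from $f_0=f_{G_0}$, where $G_0$ has a density with $\kappa\le g_0\le1/\kappa$ for some $\kappa\in(0,1)$.

**(A2)** The functions $h(x,\cdot)$ extend holomorphically to a fixed open set $U\subset\mathbb C^d$ containing $\mathbb X$, and $\mathbb EH(X_1)^4<\infty$, where
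$$H(x)=\sup_U|h(x,\cdot)|\big/\inf_{\mathbb X}h(x,\cdot).$$

**(A3)** Either the functions $h(x,\cdot)$ span a finite-dimensional space, or there are an integer $s$ and constants $\gamma>2d$ and $C$ such that
$$\Big|\int\Phi(g_0)\,d(G-G_0)\Big|\le C\|\Phi\|_{C^s}\big\{\log\big(2+1/d_H(f_G,f_0)\big)\big\}^{-\gamma}$$
for every probability measure $G$ on $\mathbb X$ and every $\Phi\in C^s[\kappa,1/\kappa]$.

We first write $\Pi_t$ as a product measure times a penalty. Let $\omega(r)=r-1-\log r$ for $r>0$, and $\omega(r)=\infty$ otherwise. This function is convex and nonnegative.

**Proposition 1.** *Fix $t$ and the data, and let each $h(X_i,\cdot)$ be continuous. There are a function $u$ with $\int u\,d\alpha=0$ and densities $g_j\propto e^{a_ju}$ such that*
$$u=tp^*\sum_{i=1}^n\frac{h(X_i,\cdot)}{f^*(X_i)}+\text{constant},\tag{1}$$
*where $f^*=f_{G^*}$ and $G^*$ has density $\sum_jp_jg_j$. Put $r_i(z)=f_z(X_i)/f^*(X_i)$ and $V=t\sum_i\omega(r_i)$. Then*
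$$t\ell(z)=t\sum_i\log f^*(X_i)+\sum_ja_j\Big(u(z_j)-\int ug_j\Big)-V(z).\tag{2}$$
*In particular $\Pi_t\propto e^{-V}\mu$, where $\mu$ has density $\prod_jg_j(z_j)$.*

*Proof.* Substitute for $(f^*(X_i))_i$ in (1) any vector in $\prod_i[\inf h(X_i,\cdot),\sup h(X_i,\cdot)]$. This determines $u$, the $g_j$, and a new vector $(f_{G^*}(X_i))_i$ in the same box. The map is continuous, so it has a fixed point by Brouwer's theorem. Identity (2) follows from $\log r_i=r_i-1-\omega(r_i)$ and (1). ∎

**Definition.** An *update at level $t$* chooses $j$ uniformly from $\{1,\dots,K\}$ and changes only $z_j$. The *Gibbs update* draws $z_j$ from its full conditional under $\Pi_t$. The *Metropolis update with step $\rho$* stays put with probability $1/2$. Otherwise it proposes $z_j'$ uniformly from $z_j+[-\rho,\rho]^d$ and, if $z'_j\in\mathbb X$, accepts with probability $\min\{1,e^{t(\ell(z')-\ell(z))}\}$.

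Either transition kernel $\mathsf P_t$ is reversible and positive semidefinite on $L^2(\Pi_t)$. Its Dirichlet form is $\mathcal E_t(F)=\langle F,(I-\mathsf P_t)F\rangle$.

**Theorem 2.** *Assume (A1)–(A3) and fix $a\in(0,1]$. There are an exponent $b$ depending only on $d$, a constant $M$, and events $\Omega_n$ with probability tending to one, with the following property. On $\Omega_n$, every weight vector such that*
$$K\le\sqrt n,\qquad p^*\le(\log n)^{-b},\qquad \sum_{j:\,p_j<ap^*}p_j\le\kappa/4\tag{3}$$
*satisfies the three statements below.*

*i. Let $\Lambda=K^2n(\log n)^{3b}$. For the Gibbs update, and for the Metropolis update with $\rho=n^{-1/2}(\log n)^{-b}$,*
$$\operatorname{Var}_{\Pi_t}F\le\Lambda\,\mathcal E_t(F)+n^{-10}\tag{4}$$
*for all $t\in[0,1]$ and all measurable $F$ with $|F|\le1$.*

*ii. $\Pi_1\{z:d_H^2(f_z,f_0)>M/(np^*)\}\le n^{-10}$.*

*iii. The joint posterior law of the moments of $P$ of order at most $\log n$ is within $1/\log n$, in total variation, of a log-concave law.*

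The last condition in (3) says that most of the mass belongs to weights comparable with the largest. Theorem 2 is proved in Appendix B. From now on $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $t$, the weights, or the data in $\Omega_n$.

**Corollary 3.** *In the setting of Theorem 2, put*
$$D=(Kd+5)\log n,\qquad J=\lceil6D\log n\rceil,\qquad t_k=\min\{1,n^{-3}(1+1/D)^k\}.$$
*Draw the atoms from the prior and, for $k=1,\dots,J$, make $\lceil10\Lambda\log n\rceil$ updates at level $t_k$. On $\Omega_n$, the law of the output is within $1/n$ of $\Pi_1$ in total variation. The number of updates is at most $CK^3n(\log n)^{3b+3}$.*

*Proof.* Since $0\le\mathsf P_t\le I$, we have $\operatorname{Var}(\mathsf P_tF)\le\operatorname{Var}F-\mathcal E_t(F)$. Also $\mathsf P_t$ preserves the bound $|F|\le1$. Iterating (4) gives
$$\operatorname{Var}(\mathsf P_t^lF)\le e^{-l/\Lambda}+n^{-10}.$$
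By reversibility, one stage therefore brings any law with $\Pi_t$-density at most 3 within $Cn^{-5}$ of $\Pi_t$.

The event $\Omega_n$ includes the bound $\sum_iH(X_i)^4\le Cn$ (Lemma 8). By Cauchy's estimates, $\ell$ is then $Cn$-Lipschitz for the maximum norm. Hence $\ell\ge\max\ell-C$ on a set of volume at least $n^{-Kd}$, and
$$\Pi_t\{t(\max\ell-\ell)>D\}\le Cn^{Kd}e^{-D}=Cn^{-5}.$$
Outside this exceptional set for $t=t_{k-1}$,
$$d\Pi_{t_{k-1}}/d\Pi_{t_k}\le\exp\{(t_k-t_{k-1})(\max\ell-\ell)\}\le e.$$
So $\Pi_{t_{k-1}}$ is within $Cn^{-5}$ of a law with $\Pi_{t_k}$-density at most 3, and stage $k$ carries it to within $Cn^{-5}$ of $\Pi_{t_k}$.

The prior is within $Cn^{-2}$ of $\Pi_{t_0}$, while $t_J=1$ and $J\le n$. Markov kernels contract total variation, so the errors add up to at most $Cn^{-2}$. ∎

A Metropolis update needs $O(n)$ kernel evaluations. When $K$ is polylogarithmic, the whole algorithm thus needs $n^2(\log n)^{O(1)}$ of them.

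Small weights alone do not give (4). The next example satisfies (A1) and (A3) with a kernel that is bounded above and below, but discontinuous in $z$.

**Proposition 4.** *Let $d=1$ and $G_0=\alpha$. Let $h(\cdot,z)$ be Bernoulli with mean $1/4$ for $z<1/2$ and mean $3/4$ otherwise. Take equal weights, with $K\le n^{1/4}$ even, and $F=\mathbf 1\{z_1<1/2\}$. With probability tending to one, $\operatorname{Var}_{\Pi_1}F\ge1/5$ and $\mathcal E_1(F)\le(K+1)e^{-cn/K^2}$ for both updates.*

*Proof.* Call $z$ balanced if exactly $K/2$ atoms lie below $1/2$. This has prior probability at least $1/(K+1)$ and gives mean $1/2$. Any other $z$ gives a mean at distance at least $1/(2K)$ from $1/2$.

With probability tending to one the sample mean is within $n^{-1/3}$ of $1/2$. The unbalanced configurations then have posterior probability at most $(K+1)e^{-cn/K^2}$. An update that changes $F$ starts or ends at one of them, which bounds $\mathcal E_1(F)$. Given balance, $F$ is Bernoulli$(1/2)$ by symmetry. ∎

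The main step in the proof of Theorem 2 is a statement about product measures. Let $\varphi$ be the standard normal density on $\mathbb R^m$.

**Proposition 5.** *For each $d$ and $B$ there are $C_0=C_0(d)$ and $L_0=L_0(d,B)$ such that the following holds for $L\ge L_0$. Let $\mu$ have density $\prod_jg_j(z_j)$ on $\mathbb X^K$. Let $S(z)=\sum_j\psi_j(z_j)\in\mathbb R^m$, where $\int\psi_jg_j=0$ and $\operatorname{Cov}_\mu S=I$. Let $W:\mathbb R^m\to[0,\infty]$ be convex, and put $\mathcal Z=\int e^{-W}\varphi$. Suppose that*
$$m\le L,\quad \mathcal Z\ge e^{-L},\quad |\log g_j|\le B,\quad \|\log g_j\|_{C^3}\le L,\quad\|\psi_j\|_{C^3}\le L\beta_j,$$
*where $\sum_j\beta_j^2=1$ and $\max_j\beta_j\le L^{-C_0}$. Define probability measures*
$$\nu\propto e^{-W(S)}\mu,\qquad\lambda(dy)=\mathcal Z^{-1}e^{-W(y)}\varphi(y)dy.$$
*Then $\int e^{-W(S)}d\mu\ge\mathcal Z/2$, the law of $S$ under $\nu$ is within $O(1/L)$ of $\lambda$ in total variation, and*
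$$\operatorname{Var}_\nu F\le L^{C_0}\int|\nabla F|^2d\nu+e^{-L}\tag{5}$$
*for every $C^1$ function $F$ with $|F|\le1$.*

The penalty $W$ enters the assumptions only through $\log(1/\mathcal Z)$. This is why the required number of atoms depends on the sample size only through $\log n$.

## 3. Illustrations

### 3.1. Normal and Poisson kernels

Identify $\mathbb X$ with a box of parameters by rescaling each coordinate.

**Proposition 6.** *Let the kernel be normal with identity covariance and mean in a box, or a product of Poisson laws with means in a compact box in $(0,\infty)^d$. If $g_0$ is positive and of class $C^{2d+1}$ on the box, then (A1)–(A3) hold.*

*Proof.* In both cases $H(x)\le Ce^{C|x|}$, and $f_0$ has all exponential moments. This gives (A2).

Let $s=2d+1$ and $\|\Phi\|_{C^s}\le1$. By Jackson's theorem [18], $\Phi(g_0)$ is uniformly within $CR^{-s}$ of a polynomial $q$ of degree at most $R$ in each variable. As $q$ is bounded on the box, the absolute values of its coefficients sum to at most $C^R$.

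Monomials in the parameter are estimated without bias by products of Hermite polynomials in the normal case, and of falling factorials in the Poisson case. So $q$ has an unbiased estimator $\hat q$ with second moment at most $e^{CR\log(2R)}$, uniformly over the box. By the Cauchy–Schwarz inequality,
$$\Big|\int q\,d(G-G_0)\Big|=\Big|\int\hat q\,(f_G-f_0)\Big|\le e^{CR\log(2R)}d_H(f_G,f_0).$$
Taking $\gamma=2d+1/2$ and $R=\lceil\{\log(2+1/d_H)\}^{\gamma/s}\rceil$ gives (A3). ∎

The argument also applies to the wrapped normal kernel with variance $\sigma^2$ on the torus, when $g_0$ is positive, periodic and infinitely differentiable. One uses trigonometric polynomials, whose unbiased estimators are bounded by $e^{CR^2}$, and obtains $\gamma=s/2$ for every $s$. This covers every $f_0$ that is a wrapped normal mixture with variance $\sigma_0^2>\sigma^2$, including finite mixtures, since the excess variance supplies such a $g_0$.

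### 3.2. Finitely many outcomes

If the sample space is finite, the first alternative of (A3) holds, and (A2) holds for every positive real analytic kernel. Examples are binomial mixtures with success probability in a compact subinterval of $(0,1)$, and mixed multinomial logit models with finitely many covariate values. Here (A1) is the only further requirement. The mixing density need be neither smooth nor identifiable.

### 3.3. Finite number of species

Assume (A1)–(A3) and let $p_j=1/K$. Condition (3) holds with $a=1$ whenever $(\log n)^b\le K\le\sqrt n$, and the posterior contracts at rate $\sqrt{K/n}$. For $K=\lceil(\log n)^b\rceil$ the rate is $n^{-1/2}(\log n)^{b/2}$, and Corollary 3 uses $O(n(\log n)^{6b+3})$ updates.

### 3.4. Geometric frequencies

Assume (A1)–(A3) and consider the infinite sequence of weights $w(1-w)^{j-1}$, where
$$4n^{-1/2}\log n\le w\le(\log n)^{-b}/2.$$
Keep the first $K=\lceil3w^{-1}\log n\rceil$ weights and renormalize them. Then $w\le p^*\le2w$, and the weights below $ap^*$ have total mass at most $a$. So (3) holds with $a=\kappa/4$.

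The discarded mass is at most $n^{-3}$. Restoring it changes the log-likelihood by at most $Cn^{-3}\sum_iH(X_i)\le Cn^{-2}$, uniformly in the atoms. Run the sampler on the first $K$ atoms and draw the others from $\alpha$. The result is within $2/n$ of the posterior of the untruncated model, which contracts at rate $(nw)^{-1/2}$. For $w=(\log n)^{-b}/2$, the rate is again nearly parametric and the number of updates nearly linear.

## 4. Discussion and conclusions

In [6] the largest weight determines whether the support is full. Under (A1)–(A3) and (3), the same quantity governs our bounds for estimation and simulation. Taking it to be a negative power of $\log n$ meets both needs, without learning any weight from the data. This supports the view of [6] that simple weights can be enough.

The weights here are deterministic and depend on $n$, so a prior on $K$ or on $w$ is not covered. The kernel and the dimension are fixed, and the exponent $b$ has not been optimized. The samplers work with the allocation variables integrated out, so they differ from the algorithm of [10].

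Inequality (4) is weaker than a spectral gap. It allows traps of negligible posterior mass, which annealing avoids, and we make no claim about arbitrary starting points. Finally, the lower bound on $g_0$ is used to keep the atoms spread over the whole box. Mixing distributions with gaps would require another argument.

## Appendix A: Proof of Proposition 5

Put $\eta=\max_j\beta_j$ and $r=L^3$. We write $x\lesssim y$ for $x\le L^Cy$, where in this appendix the exponent $C$ depends only on $d$. The exponent $C_0$ is chosen last, so a quantity that is $\lesssim\sqrt\eta$ may be assumed to be at most $L^{-5}$.

**Lemma 7.** *There are $C^1$ diffeomorphisms $T_\theta$ of $\mathbb X^K$, indexed by $\theta\in\mathbb R^m$ with $|\theta|\le10r$, and a map $A:\mathbb X^K\to\mathbb R^{2m^2}$ with the following properties. Let $N=|S|+|A|/\sqrt\eta$, and define $\mathcal D_\theta$ by $\mu(dz)=e^{\mathcal D_\theta(x)}\mu(dx)$ under the substitution $z=T_\theta x$.*

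*(a) The Euclidean Lipschitz constants of $S$, $N$ and $(x,\theta)\mapsto T_\theta x$ are $\lesssim1$. Moreover $|A(T_\theta x)-A(x)|\le\sqrt\eta$ and $\mu(N>r)\le e^{-5L}$.*

*(b) If $|A(x)|\le5r\sqrt\eta$, then each of*
$$\|\partial_\theta S(T_\theta x)-I\|,\qquad|S(T_\theta x)-S(x)-\theta|,\qquad\big|\mathcal D_\theta(x)+\theta\cdot S(x)+|\theta|^2/2\big|$$
*is at most $L^{-5}$.*

*Proof.* Let $q$ have integral zero on $\mathbb X$. Let $q^{(k)}$ be its average over the first $k$ coordinates, with $q^{(0)}=q$. Define a vector field whose $k$th component is the integral of $q^{(k-1)}-q^{(k)}$ in the $k$th coordinate, from $0$ to $x_k$. This field has divergence $q$, and its $k$th component vanishes when $x_k\in\{0,1\}$.

Apply the construction to each component of $-g_j\psi_j$ and divide by $g_j$. We obtain $v_j:\mathbb X\to\mathbb R^{d\times m}$, with columns tangent to the boundary, such that
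$$\operatorname{div}(g_jv_j\theta)=-g_j\,\psi_j\cdot\theta,\qquad\|v_j\|_{C^3}\lesssim\beta_j.\tag{6}$$

Set $(T_\theta x)_j=x_j+v_j(x_j)\theta$. Each displacement $v_j\theta$ is $1/2$-Lipschitz, and its $k$th component vanishes on the two faces orthogonal to the $k$th axis. So the map on $\mathbb X$ is injective and sends the interior into the interior and the boundary into the boundary. The image of the interior is open and relatively closed in the interior. Hence the map is onto, and $T_\theta$ is a diffeomorphism.

Since $\sum_j\beta_j^3\le\eta$,
$$\big\|\partial_\theta S(T_\theta x)-Y(x)\big\|\lesssim\eta,\qquad\text{where }Y(x)=\sum_j\nabla\psi_j(x_j)v_j(x_j).\tag{7}$$
Integration by parts and (6) give $\int Yd\mu=\sum_j\int\psi_j\psi_j^\top g_j=I$.

Next, $\mathcal D_\theta=\sum_j\mathcal D_{j,\theta}$, where
$$\mathcal D_{j,\theta}=\log g_j(x_j+v_j\theta)-\log g_j(x_j)+\log\det\big(I+\nabla(v_j\theta)\big).$$
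Taylor's formula and (6) give
$$\big|\mathcal D_{j,\theta}+\psi_j\cdot\theta-\theta^\top Q_j\theta\big|\lesssim\beta_j^3,\tag{8}$$
for a symmetric matrix function $Q_j$ with $\|Q_j\|_{C^1}\lesssim\beta_j^2$. Expanding the identity $\int e^{\mathcal D_{j,\theta}}g_j=1$ to second order at $\theta=0$ shows that $\int Q_jg_j=-\frac12\int\psi_j\psi_j^\top g_j$. Thus $Q=\sum_jQ_j$ has mean $-I/2$.

Define $A=(Y-I,\,Q+I/2)$. The first and third bounds in (b) follow from (7) and (8). The second follows by integrating (7) along the segment from $0$ to $\theta$.

The map $A$ is a sum of independent centred terms with $C^1$ norms $\lesssim\beta_j^2\le\eta\beta_j$. Together with $\sum_j\beta_j^2=1$, this gives the Lipschitz bounds and $|A(T_\theta x)-A(x)|\lesssim\eta$. By Hoeffding's inequality, a coordinate of $S$ exceeds $L^2$ in absolute value with probability at most $2e^{-L^2/2}$. The same bound holds for a coordinate of $A/\sqrt\eta$ exceeding $L$. A union bound completes (a). ∎

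*Proof of Proposition 5.* Let $E_k=\{(x,y):N(x)\le kr,\ |y|\le kr\}$. For $(x,y)$ in a neighbourhood of $E_4$, Lemma 7(b) shows that
$$\theta\mapsto\theta-S(T_\theta x)+y$$
is a contraction of the ball $|\theta|\le10r$ into its interior. So $S(T_\theta x)=y$ has a unique solution $\theta(x,y)$ in this ball. Put $\Theta(x,y)=T_{\theta(x,y)}x$. By the implicit function theorem and Lemma 7, $\Theta$ is $C^1$ with $\|\nabla\Theta\|\lesssim1$, and $S(\Theta(x,y))=y$.

We compute the image of $\mu\otimes\lambda$, restricted to $E_k$, for $k=3,4$. For fixed $x$, substitute $y=S(T_\theta x)$. The Jacobian is $1+O(L^{-4})$, since $m\le L$. Then, for fixed $\theta$, substitute $z=T_\theta x$. By Lemma 7(b), this introduces the factor
$$e^{-\mathcal D_\theta(x)}=\exp\{\theta\cdot S(z)-|\theta|^2/2+O(L^{-2})\}=(1+O(L^{-2}))\frac{\varphi(\theta-S(z))}{\varphi(S(z))}.$$
The denominator cancels the normal density in $\lambda$. Writing $\tilde\nu=\mathcal Z^{-1}e^{-W(S)}\mu$, we obtain, for every $F\ge0$,
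$$\int_{E_k}F\circ\Theta\;d(\mu\otimes\lambda)=(1+O(1/L))\int F\,w_k\,d\tilde\nu,\tag{9}$$
where
$$w_k(z)=\int_{|\theta|\le10r}\mathbf 1_{E_k}\big(T_\theta^{-1}z,S(z)\big)\,\varphi(\theta-S(z))\,d\theta\le1.$$

Suppose $N(z)\le r$ and $|\theta-S(z)|\le r$, and put $x=T_\theta^{-1}z$. Lemma 7(a) gives $|A(x)|\le(r+1)\sqrt\eta$, and then (b) gives $|S(x)|\le r+1$. So $(x,S(z))\in E_3$. It follows that $w_3\ge1-1/L$ on $\{N\le r\}$.

Because $W\ge0$ and $\mathcal Z\ge e^{-L}$, we have $\tilde\nu\le e^L\mu$, and the density of $\lambda$ is at most $e^L\varphi$. Hence
$$\tilde\nu(N>r)\le e^{-4L},\qquad(\mu\otimes\lambda)(E_3^c)\le2e^{-5L}.$$
Taking $F=1$ in (9) now shows that $\tilde\nu$ has total mass $1+O(1/L)$, which proves the first assertion. It also follows from (9) that the image under $\Theta$ of $(\mu\otimes\lambda)|_{E_3}$ is within $O(1/L)$ of $\nu$. Since $S(\Theta(x,y))=y$, the second assertion holds. Finally, for $F\ge0$,
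$$\int_{E_4}F\circ\Theta\,d(\mu\otimes\lambda)\le2\int Fd\nu,\qquad\int_{N\le r}Fd\nu\le2\int_{E_3}F\circ\Theta\,d(\mu\otimes\lambda).\tag{10}$$

A measure with log-concave density relative to $\varphi$ satisfies the Poincaré inequality with constant one [7]. Each $g_j$ is a bounded perturbation of the uniform density on a cube, so its Poincaré constant is bounded in terms of $B$. By tensorization [4], $\mu\otimes\lambda$ has a Poincaré constant $C_B$ depending only on $B$.

Let $\chi:\mathbb X^K\times\mathbb R^m\to[0,1]$ equal one on $E_3$, vanish outside $E_4$, and have Lipschitz constant $\lesssim1$. Given $F$ as in (5), put $\tilde F=\chi\cdot(F\circ\Theta)$, and let $\bar F\in[-1,1]$ be its mean under $\mu\otimes\lambda$. Using both inequalities in (10),
$$\begin{aligned}\operatorname{Var}_\nu F\le\int(F-\bar F)^2d\nu&\le4\nu(N>r)+2C_B\int|\nabla\tilde F|^2d(\mu\otimes\lambda)\\&\le8e^{-4L}+L^C\int|\nabla F|^2d\nu+L^Ce^{-5L}.\end{aligned}$$
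This gives (5). ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal P_R$ be the space of polynomials of degree at most $R$ in each variable. We use two classical facts [18].

- A function $q$ that is holomorphic on $U$ and real on $\mathbb X$ is within $Ce^{-cR}\sup_U|q|$ of $\mathcal P_R$ in the norm of $C^3(\mathbb X)$. This follows by truncating its Chebyshev expansion.
- For $q\in\mathcal P_R$, Markov's polynomial inequality gives $\|\partial_kq\|_\infty\le2R^2\|q\|_\infty$ on $\mathbb X$. In particular $|q|\ge\|q\|_\infty/2$ on a set of measure at least $cR^{-2d}$.

Write $H_i=H(X_i)$.

**Lemma 8.** *There are events $\Omega_n$, with probability tending to one, on which $\sum_iH_i^4\le Cn$ and, for every probability measure $G$ on $\mathbb X$,*
$$\sum_i\log\frac{f_G(X_i)}{f_0(X_i)}\le(\log n)^{d+2}-\frac n2d_H^2(f_G,f_0).\tag{11}$$

*Proof.* The first bound is the law of large numbers. Take $R=\lceil C\log n\rceil$, with $C$ large. Each $G$ defines an element of the dual unit ball of $(\mathcal P_R,\|\cdot\|_\infty)$. Choose a maximal $n^{-4}$-separated family of such elements. The logarithm of its cardinality is at most $C(\log n)^{d+1}$.

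By polynomial approximation, each $G$ has a representative $G'$ in this family with
$$|f_G(x)-f_{G'}(x)|\le n^{-3}H(x)\inf h(x,\cdot).$$
Hence $\sum_i\log(f_G/f_{G'})(X_i)\le1$ and $d_H^2(f_G,f_{G'})\le Cn^{-3}$.

For each $G'$, the square root of the likelihood ratio has mean at most $e^{-nd_H^2(f_{G'},f_0)/2}$. Therefore
$$\mathbb P\Big\{\sum_i\log(f_{G'}/f_0)(X_i)>y-nd_H^2(f_{G'},f_0)\Big\}\le e^{-y/2}.$$
Take $y=(\log n)^{d+2}/2$ and apply a union bound. Then use $d_H^2(f_{G'},f_0)\ge d_H^2(f_G,f_0)/2-d_H^2(f_G,f_{G'})$. ∎

**Lemma 9.** *If (3) holds with $b>3d+2$, then on $\Omega_n$ the function $u$ of Proposition 1 satisfies, for every $t$,*
$$\|u\|_\infty\le C,\qquad tp^*\sum_i\log\frac{f_0(X_i)}{f^*(X_i)}\le C.$$

*Proof.* Put $\tau=tnp^*$ and $\varepsilon=p^*(\log n)^{d+2}$, so that $\varepsilon=o((\log n)^{-2d})$. By (1), the inequality $y-1\ge\log y$, and (11),
$$\int u\,d(G_0-G^*)\ge tp^*\sum_i\log\frac{f_0(X_i)}{f^*(X_i)}\ge\frac\tau2d_H^2(f^*,f_0)-\varepsilon.\tag{12}$$

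Let $k(y)=\log\int e^{yu}d\alpha$. This function is convex with $k(0)=k'(0)=0$, so $0\le k(y)\le yk'(y)$ for $y\ge0$. By (3),
$$\int u\,dG^*=\sum_jp_jk'(a_j)\ge(1-\kappa/4)\,k(a)/a.$$
Write $G_0=(\kappa/2)\alpha+(1-\kappa/2)G_1$, where $G_1$ has density at most $2/\kappa$. Jensen's inequality gives
$$\int u\,dG_0\le(1-\kappa/2)\{k(a)+\log(2/\kappa)\}/a.$$
Comparing these two bounds through (12) yields $k(a)\le C$. Consequently $0\le\int u\,dG^*\le\int u\,dG_0+\varepsilon\le C$. This proves the second assertion, and also
$$\tau d_H^2(f^*,f_0)\le C,\qquad\sum_jp_jk(a_j)\le C,\qquad\int|u|\,d\alpha\le2e^{k(a)}/a\le C.\tag{13}$$
Under the first alternative of (A3), $u$ belongs to a fixed finite-dimensional space, and the last bound finishes the proof.

Consider the second alternative. The density of $G^*$ is $\Gamma(u)$, where
$$\Gamma(y)=\sum_jp_je^{a_jy-k(a_j)}$$
is an increasing bijection from $\mathbb R$ to $(0,\infty)$. For $y\le0$, (3) gives $\Gamma(y)\le\kappa/4+e^{ay}$. By (3) and (13), the indices with $a_j\ge a$ and $k(a_j)\le C$ carry mass at least $1/2$, for $C$ large enough. Thus $\Gamma(y)\ge ce^{ay}$ for $y\ge0$. So $\Gamma^{-1}$ maps $[\kappa,1/\kappa]$ into a fixed interval $[-y_0,y_0]$.

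On $[-y_0-1,y_0+1]$, the same indices give $\Gamma'\ge c$, and every derivative of $\Gamma$ is at most $e^{y_0+1}$. Hence $\Gamma^{-1}$ has bounded norm in $C^s[\kappa,1/\kappa]$.

Put $v=\Gamma^{-1}(g_0)$. The function $(u-v)(\Gamma(u)-\Gamma(v))$ is nonnegative, and it is at least $c$ where $|u|\ge y_0+1$. By (12), (13) and (A3),
$$c\,\alpha\{|u|\ge y_0+1\}\le\int(u-v)\,d(G^*-G_0)\le\varepsilon+C\{\log(2+\tau)\}^{-\gamma}.\tag{14}$$

By (1), $\sup_U|u|\le C\tau$. So $u$ is uniformly within 1 of a polynomial of degree at most $C\log(2+\tau)$ in each variable. If $\|u\|_\infty\ge2y_0+5$, Markov's polynomial inequality makes the left side of (14) at least $c\{\log(2+\tau)\}^{-2d}$. Since $\tau\le n$ and $\gamma>2d$, this forces $\tau\le C$. In that case $\|u\|_\infty\le C\tau\le C$ as well. ∎

*Proof of Theorem 2.* We work on $\Omega_n$, where $H_i\le Cn^{1/4}$, and fix $t$.

*Step 1: reduction to Proposition 5.* Let $R=\lceil C\log n\rceil$, with $C\ge1$ large. Let $e$ be the vector of the $m=(R+1)^d-1$ nonconstant orthonormal tensor Legendre polynomials in $\mathcal P_R$. Define
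$$\beta_j=\frac{p_j}{(\sum_lp_l^2)^{1/2}},\qquad\Sigma=\sum_j\beta_j^2\operatorname{Cov}_{g_j}(e),\qquad\psi_j=\beta_j\Sigma^{-1/2}\Big(e-\int eg_j\Big).$$
By Lemma 9, $|\log g_j|\le C$, and so $\Sigma\ge cI$. The statistic $S=\sum_j\psi_j(z_j)$ is centred and has covariance $I$ under $\mu$.

The bound $\|e\|_{C^3}\le CR^{d+6}$ gives $\|\psi_j\|_{C^3}\le CR^{d+6}\beta_j$. The function $u$ is bounded and is within 1 of $\mathcal P_R$ in $C^3$, so $\|\log g_j\|_{C^3}\le CR^6$. By (3), $\sum_lp_l^2\ge3ap^*/4$, whence $\max_j\beta_j^2\le2p^*/a$.

Choose $q_i\in\mathcal P_R$ uniformly within $n^{-3}$ of $h(X_i,\cdot)/f^*(X_i)$. There are vectors $c_i$ such that
$$\sum_jp_j\Big(q_i(z_j)-\int q_ig_j\Big)=c_i\cdot S(z).$$
Then $|1+c_i\cdot S-r_i|\le2n^{-3}$, and taking variances under $\mu$ gives $|c_i|\le2H_i$. Set $W(y)=t\sum_i\omega(1+c_i\cdot y)$, which is convex and nonnegative. Since $r_i\ge1/H_i$,
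$$|W(S)-V|\le Cn^{-2}.\tag{15}$$
Also $W(y)\le1$ for $|y|\le1/n$, so $\mathcal Z\ge e^{-Cm\log n}$.

Thus Proposition 5 applies with $L=(\log n)^{d+7}$, provided that $b$ is large enough in terms of $d$. By (15), $d\Pi_t/d\nu=1+O(n^{-2})$. We conclude that, for $C^1$ functions with $|F|\le1$,
$$\operatorname{Var}_{\Pi_t}F\le2L^{C_0}\int|\nabla F|^2d\Pi_t+2e^{-L}.\tag{16}$$
We also obtain $\int e^{-V}d\mu\ge e^{-L}/4$, and hence
$$\Pi_t(V>3L)\le4e^{-2L}.\tag{17}$$

*Step 2: assertions ii and iii.* Let $t=1$. If $V(z)\le3L$, then (2), Lemma 9 and $\sum_ja_j=1/p^*$ give
$$\sum_i\log(f_z/f_0)(X_i)\ge-C/p^*-3L.$$
Now (11) gives $nd_H^2(f_z,f_0)\le C/p^*$, and ii follows from (17).

The moments in iii form an affine function of $S$. Affine images of $\lambda$ are log-concave, so iii follows from Proposition 5.

*Step 3: local variation of the density.* For $r\ge1/H_i$ we have $(1-1/r)^2\le2H_i^2\omega(r)$. By Cauchy's estimates, the derivative of $r_i$ in a direction of maximum norm one is at most $CH_i$ in absolute value. The corresponding derivative of $V$ is therefore bounded by
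$$Ct\sum_iH_i^2\sqrt{\omega(r_i)}\le C\sqrt{nV}.$$
So $\sqrt V$ is $C\sqrt n$-Lipschitz for the maximum norm. The logarithm of the density of $\mu$ is $CKL$-Lipschitz for that norm.

Recall that $K\le\sqrt n$ and $\rho\le n^{-1/2}/L$, and let $\pi$ be the density of $\Pi_t$. If $V(z)\le4L$ and $\|z'-z\|_\infty\le\rho$, it follows that
$$|V(z')-V(z)|\le1,\qquad c\le\pi(z')/\pi(z)\le C.\tag{18}$$

*Step 4: assertion i.* Let $F$ be measurable with $|F|\le1$. Write $z^{j\to y}$ for $z$ with its $j$th atom replaced by $y$, and put
$$\Delta_j(z)=(2\rho)^{-d}\int_{\mathbb X\cap(z_j+[-\rho,\rho]^d)}\big(F(z)-F(z^{j\to y})\big)^2dy.$$
By (18), Metropolis proposals from $\{V\le4L\}$ that stay in $\mathbb X^K$ are accepted with probability at least $c$. Hence
$$\sum_j\int_{V\le4L}\Delta_j\,d\Pi_t\le CK\mathcal E_t(F).\tag{19}$$
This also holds for the Gibbs update. Indeed, given the other atoms, the Dirichlet form of a positive semidefinite kernel is at most the conditional variance.

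Let $\xi\in\mathbb X^K$ have independent coordinates with density $30y^2(1-y)^2$ on $[0,1]$. This density is $C^1$ on $\mathbb R$ and has Fisher information 40. Let $z^{(j)}$ be obtained from $z$ by replacing $z_l$ with $(1-\rho)z_l+\rho\xi_l$ for all $l\le j$. Set
$$F_\rho(z)=\mathbb E_\xi F(z^{(K)}),\qquad\Delta(z)=\mathbb E_\xi\big(F(z^{(K)})-F(z)\big)^2.$$
The function $F_\rho$ is $C^1$ and bounded by one. Jensen's inequality, and Bessel's inequality for the independent scores, give
$$(F-F_\rho)^2\le\Delta,\qquad|\nabla F_\rho|^2\le40\rho^{-2}\Delta.\tag{20}$$

The $j$th atom of $z^{(j)}$ lies within $\rho$ of $z_j$ and has density at most $C\rho^{-d}$. Telescoping therefore gives
$$\Delta(z)\le CK\sum_j\mathbb E_\xi\Delta_j(z^{(j-1)}).$$
If $V(z)\le3L$, then (18) gives $V(z^{(j-1)})\le4L$ and $\pi(z)\le C\pi(z^{(j-1)})$. For fixed $\xi$, the map $z\mapsto z^{(j-1)}$ is injective, with Jacobian at least $(1-\rho)^{Kd}\ge1/2$. Using (17), (19) and $\Delta\le4$, we obtain
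$$\int\Delta\,d\Pi_t\le CK^2\mathcal E_t(F)+16e^{-2L}.$$

Finally, apply (16) to $F_\rho$ and use (20):
$$\operatorname{Var}_{\Pi_t}F\le2\operatorname{Var}_{\Pi_t}F_\rho+2\int\Delta\,d\Pi_t\le CL^{C_0}\rho^{-2}\big(K^2\mathcal E_t(F)+e^{-2L}\big)+4e^{-L}.$$
Choose $b$, still depending only on $d$, so that $L^{C_0+1}\le(\log n)^b$. Since $\rho^{-2}=n(\log n)^{2b}$ and $L\ge(\log n)^8$, this proves (4) for large $n$. ∎
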